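# Valid Inference after Any Convex Preliminary Test: A Sharp Gaussian Correlation Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Difference-in-differences estimates are usually reported only after a preliminary test of pre-treatment trends has passed. If the test tolerates small violations, its null hypothesis is composite and its acceptance region is not centered at the truth, so the Gaussian correlation inequality does not apply. We determine the worst effect that such a test can have. For every convex coverage event, a one-sided $z$-test is least favorable among all convex tests with a given probability of passing. Consequently, every convex set of Gaussian measure at least $1/2$ is nonnegatively correlated with every symmetric convex set, and $1/2$ is the best possible threshold. A convex test of size at most $1/2$ therefore never reduces the coverage of a symmetric convex confidence region under its null. This yields valid inference under conditional extrapolation with no separation condition. The main new tool is a convexity property of Gaussian orthant probabilities in the covariance matrix, derived from the Hodge–Riemann relations for polytopes.

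## 1 Introduction

An analyst who uses difference-in-differences (DID) typically examines the pre-treatment periods and proceeds only if they look acceptable. The relevant property of the reported interval is then its coverage conditional on passing this test.

Two guarantees are available. De Chaisemartin and D'Haultfœuille (2024) show that a test of an exact null cannot lower coverage when that null holds. In their setting both passing and covering are symmetric convex events, so Royen's (2014) Gaussian correlation inequality applies. Mikhaeil and Harshaw (2025) instead test whether pre-treatment violations are below a tolerance $M$. They obtain conditional coverage when the violations fall short of $M$ by much more than $n^{-1/2}$, so that the test passes with probability tending to one. They ask whether the correlation argument can be adapted to their composite null.

The obstacle is that the acceptance region, seen from the true parameter, is neither symmetric nor centered. In this paper, we prove a correlation inequality which requires neither property.

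> **Theorem (informal).** No convex preliminary test distorts coverage more than a one-sided $z$-test with the same probability of passing. If that probability is at least one half, symmetric convex confidence regions lose no coverage at all.

The result holds in every dimension and for every covariance matrix. The tests covered include tolerance tests, Wald tests, and the maximum and likelihood ratio tests of moment inequalities with fixed critical values. The regions covered include two-sided intervals, Wald ellipsoids and sup-$t$ bands.

### 1.1 Illustration

Suppose that a symmetric convex region has 95% coverage and that the test passes with probability $\pi$. For an arbitrary test, one can only guarantee conditional coverage $1-0.05/\pi$. Theorem 3.2 gives the exact worst case for convex tests.

| Probability of passing | 0.95 | 0.50 | 0.25 | 0.10 |
|---|---|---|---|---|
| Arbitrary test | 94.7% | 90% | 80% | 50% |
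| Convex test | 95% | 95% | 90% | 75% |

### 1.2 Related Work

Roth (2022) documents undercoverage after tests of parallel trends. Rambachan and Roth (2023) allow bounded violations but study unconditional coverage.

Royen's inequality requires both sets to be symmetric. Nakamura and Tsuji (2025) extend it to sets with a common barycenter, and Courtade (2026) gives an entropic version for centered measures. Acceptance regions generally violate these conditions under a composite null. Szarek and Werner (1999) use Ehrhard's inequality to compare a convex set with a half-space inside a slab. Their argument yields Theorem 3.1 when $K$ is a slab. The threshold $1/2$ appears in Fogarty (2026), who shows that shrinking a Gaussian covariance cannot decrease the measure of a convex set above the median. That comparison corresponds to reweighting by a centered Gaussian function, while Theorem 3.2 allows any even quasi-concave weight.

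Our proof studies a worst counterexample under small shifts of the Gaussian measure. This strategy is related to Borell's (2003) maximum principle, Eldan's (2013) stochastic localization, and the variational argument of Al-Ghattas and Gamarnik (2026). We are not aware of an earlier use of the Hodge–Riemann relations in this area.

## 2 Preliminaries

### 2.1 Tests and Confidence Regions

Let $Z$ be a centered Gaussian vector of estimation errors. At given parameter values, the test passes when $Z\in L$ and the confidence region covers when $Z\in K$. We call the test *convex* if $L$ is convex, and we call $K$ *symmetric* if $K=-K$. We write $\phi$ and $\Phi$ for the standard normal density and distribution function.

### 2.2 Asymptotic Analysis

We use the setting of Mikhaeil and Harshaw (2025). The vector $\theta_n=(\theta_{\rm pre},\theta_{\rm post})$ contains the pre-treatment violations and the post-treatment DID estimands.

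**Assumption 1.** We have $\theta_n\to\theta$ and $Z_n=\sqrt n(\hat\theta_n-\theta_n)\to Z\sim N(0,\Sigma)$ in distribution. The matrix $\Sigma$ is nonsingular and has a consistent estimator $\hat\Sigma$.

The severity of the violations is $S_{\rm pre}=\|\theta_{\rm pre}\|$, a normalized $\ell_p$ norm, with plug-in estimate $\hat S_{\rm pre}$. Let $\tau_{\rm DD}$ be the average of $\theta_{\rm post}$. We need only the following consequence of their conditional extrapolation assumption, in which $\kappa$ is known and $M$ may depend on $n$.

**Assumption 2.** If $S_{\rm pre}\le M$, then $|\tau_{\rm ATT}-\tau_{\rm DD}|\le\kappa S_{\rm pre}$.

Their interval is $\hat C_\alpha=\hat\tau_{\rm DD}\pm(\kappa\hat S_{\rm pre}+\hat f/\sqrt n)$. Here $\hat f$ is the $1-\alpha$ quantile of $\psi(z)=|\bar z_{\rm post}|+\kappa\|z_{\rm pre}\|$ under $N(0,\hat\Sigma)$.

## 3 The Least Favorable Preliminary Test

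Our main result assumes no symmetry, so it also applies to regions built on biased estimators. All proofs appear in the appendix.

**Theorem 3.1.** *Let $K$ and $L$ be convex, with $\pi=\Pr(Z\in L)\in(0,1)$. There is a standard normal variable $\zeta$, jointly Gaussian with $Z$, such that*
$$\Pr(Z\in K\mid Z\in L)\ \ge\ \Pr\big(Z\in K\mid \zeta\le\Phi^{-1}(\pi)\big).$$

The variable $\zeta$ may include noise independent of $Z$. Since $\{\zeta\le\Phi^{-1}(\pi)\}$ is itself a convex test in the enlarged experiment, the theorem identifies the exact worst case. For symmetric $K$, it gives the following.

**Theorem 3.2.** *Let $K$ be symmetric and convex, and let $L$ be convex with $\pi=\Pr(Z\in L)>0$. Then*
$$\Pr(Z\notin K\mid Z\in L)\ \le\ \frac{\Pr(Z\notin K)}{\min\{1,2\pi\}}.$$
*In particular, $\Pr(Z\in K\cap L)\ge\Pr(Z\in K)\Pr(Z\in L)$ whenever $\pi\ge1/2$.*

The threshold cannot be lowered. For $Z\sim N(0,1)$, a symmetric interval with coverage $1-\alpha$ and a half-line with probability $\pi\in[\alpha/2,1/2]$ attain the bound.

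The proof of Theorem 3.1 has two parts. First, the Legendre transform of a log Gaussian orthant probability is convex in the covariance matrix (Lemma A.2). This alone implies Royen's inequality. Second, we compare the transform for $K\cap L$ with the one obtained by merging all facets of $L$ into one. At a worst violation of this comparison, convexity shows that a small translation would make the violation worse.

## 4 Conditionally Valid Inference

**Theorem 4.1.** *Suppose Assumption 1 holds. Suppose that, outside events of vanishing probability, the test passes exactly when $Z_n\in L_n$ and the region covers whenever $Z_n\in K_n$. Let $L_n$ be convex, and let $K_n$ be symmetric and convex with $\Pr(Z\in K_n)\ge1-\alpha$. If $\pi=\liminf_n\Pr(\text{pass})>0$, then*
$$\liminf_n\Pr(\text{cover}\mid\text{pass})\ge1-\frac{\alpha}{\min\{1,2\pi\}}.$$

A test of asymptotic size at most $1/2$ has $\pi\ge1/2$ throughout its null. To apply this to DID, let $\hat t$ be the median of $\|z_{\rm pre}\|$ under $N(0,\hat\Sigma)$.

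**Corollary 4.2.** *Suppose Assumptions 1 and 2 hold. Along every sequence with $S_{\rm pre}\le M$,*
$$\liminf_n\Pr\big(\tau_{\rm ATT}\in\hat C_\alpha\ \big|\ \hat S_{\rm pre}<M+\hat t/\sqrt n\big)\ge1-\alpha .$$
*If $M>0$ is fixed and $1<p<\infty$, the same holds with $\hat t$ replaced by $0$.*

No separation is required, and the interval is unchanged. The threshold moves by only $O_p(n^{-1/2})$, so the test remains consistent at separations of larger order.

Some adjustment is necessary in general. Take $p=\infty$, $\kappa=1$, $k$ pre-treatment violations equal to a fixed $M>0$, and one post-treatment period with $\tau_{\rm DD}-\tau_{\rm ATT}=-M$. Let $Z_{\rm pre}\sim N(0,I_k)$, and let $Z_{\rm post}$ be $k^{-1/2}\sum_tZ_{{\rm pre},t}$ plus independent standard normal noise. In the limit, the unadjusted test passes when all $Z_{{\rm pre},t}<0$. Then $Z_{\rm post}=-\sqrt{2k/\pi}+O_p(1)$, while the critical value is $O(\sqrt{\log k})$. The limiting conditional coverage therefore tends to zero as $k$ grows.

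## 5 Conclusion

For convex preliminary tests, a passing probability of one half can replace both the exact null and the separation condition used in earlier guarantees. Below one half, the worst loss of coverage is that of a one-sided $z$-test. These results concern sampling error only. When the extrapolation condition is false, the causal effect remains unidentified.

## References

- Al-Ghattas, O. and Gamarnik, D. (2026). The Gaussian Rogers–Shephard–Spingarn inequality. arXiv:2612.45918.
- Birnbaum, Z. W. (1942). An inequality for Mill's ratio. *Ann. Math. Statist.* 13.
- Borell, C. (2003). The Ehrhard inequality. *C. R. Math.* 337.
- Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.* 22.
- Carlen, E. and Kerce, C. (2001). On the cases of equality in Bobkov's inequality and Gaussian rearrangement. *Calc. Var.* 13.
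- Courtade, T. (2026). Convex-order minorants and Gaussian correlation inequalities. arXiv:2612.29273.
- de Chaisemartin, C. and D'Haultfœuille, X. (2024). Is inference conditional on not rejecting a pre-test less reliable than unconditional inference? arXiv:2407.03725.
- Ehrhard, A. (1983). Symétrisation dans l'espace de Gauss. *Math. Scand.* 53.
- Eldan, R. (2013). Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geom. Funct. Anal.* 23.
- Fogarty, C. (2026). Gaussian comparison above the median. arXiv:2607.06874.
- Fradelizi, M. (1997). Sections of convex bodies through their centroid. *Arch. Math.* 69.
- McMullen, P. (1993). On simple polytopes. *Invent. Math.* 113.
- Mikhaeil, J. M. and Harshaw, C. (2025). Valid inference when testing violations of parallel trends for difference-in-differences. arXiv:2510.26470.
- Nakamura, S. and Tsuji, H. (2025). The Gaussian correlation inequality for centered convex sets and the case of equality. arXiv:2504.04337.
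- Nazarov, F. (2003). On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. *Lecture Notes in Math.* 1807.
- Rambachan, A. and Roth, J. (2023). A more credible approach to parallel trends. *Rev. Econ. Stud.* 90.
- Ranga Rao, R. (1962). Relations between weak and uniform convergence of measures with applications. *Ann. Math. Statist.* 33.
- Roth, J. (2022). Pretest with caution. *AER: Insights* 4.
- Royen, T. (2014). A simple proof of the Gaussian correlation conjecture extended to multivariate gamma distributions. arXiv:1408.1028.
- Shenfeld, Y. and van Handel, R. (2018). The equality cases of the Ehrhard–Borell inequality. *Adv. Math.* 331.
- Šidák, Z. (1967). Rectangular confidence regions for the means of multivariate normal distributions. *J. Amer. Statist. Assoc.* 62.
- Szarek, S. and Werner, E. (1999). A nonsymmetric correlation inequality for Gaussian measure. *J. Multivariate Anal.* 68.
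- Timorin, V. (1999). An analogue of the Hodge–Riemann relations for simple convex polytopes. *Russian Math. Surveys* 54.

# Appendix A: Proofs of Main Results

Notation in Sections A.1–A.4 is local. We write $\gamma$ for standard Gaussian measure and $\gamma^+$ for Gaussian surface measure. The barycenter and covariance of a set or facet refer to the normalized restriction of these measures.

## A.1 Results Used

**(R1)** For closed convex sets $Q,Q'$ with measures in $(0,1)$, the function $t\mapsto\Phi^{-1}\gamma(tQ+(1-t)Q')$ is concave (Ehrhard, 1983). It is affine only if $Q=Q'$ or the sets are parallel half-spaces (Shenfeld and van Handel, 2018). In particular, $\gamma$ is log-concave.

**(R2)** A convex subset of an affine subspace has covariance at most the orthogonal projection onto the directions of that subspace (Brascamp and Lieb, 1976). The value of a log-concave density on $\mathbb R^d$ at its mean is at least $e^{-d}$ times its supremum (Fradelizi, 1997).

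**(R3)** If $Q$ is convex and $\gamma(Q)=\Phi(h)$, then $|\int_Qz\,d\gamma|\le\phi(h)\le\gamma^+(\partial Q)$. Either equality forces $Q$ to be a half-space. The first inequality is elementary, and the second is Gaussian isoperimetry (see Carlen and Kerce, 2001).

**(R4)** Let a simple polytope of dimension $D\ge4$ have $F$ facets, and let $\mathrm{Vol}$ be its volume as a polynomial in the facet offsets. On homogeneous second-order operators $a$ with constant coefficients, the quadratic form $a^2\,\mathrm{Vol}$, evaluated at the polytope, has exactly $F-D-1$ negative squares. This is the degree-two case of the Hodge–Riemann relations with the Lefschetz decomposition (McMullen, 1993; Timorin, 1999).

**(R5)** Let $R(t)=\int_0^\infty e^{-ty-y^2/2}dy$ be the Mills ratio. The function $\chi(t)=1-tR(t)=-R'(t)$ is convex and decreasing. For $t\ge0$, Laplace's continued fraction and Birnbaum (1942) give
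$$\frac1{t^2+3}\le\chi(t)\le\frac1{t^2+1},\qquad \frac t{R(t)}\le t^2+1-\frac2{t^2+5},\qquad \frac1{R(t)}-t\le R(t).$$
Also, $1/R(t)-t$ decreases from $\sqrt{2/\pi}<0.8$.

## A.2 Technical Lemmas

For vectors $w=(w_1,\dots,w_J)$ in $\mathbb R^d$, define
$$\Lambda_w(c)=\gamma\{z:\langle w_j,z\rangle\le c_j\text{ for all }j\},\qquad \mathcal E(w)=\sup_c\Big\{\log\Lambda_w(c)-\sum_jc_j\Big\}.$$
The function $\mathcal E$ depends only on the Gram matrix of $w$, and zero vectors may be deleted. Replacing two vectors by their sum cannot decrease $\mathcal E$, and does not change it if they point in the same direction. The supremum is attained, because $\Lambda_w(c)\le\min_j\Phi(c_j/|w_j|)$. Stationarity under translations shows that an optimal polyhedron $Q$ has barycenter $m=-\sum_jw_j$.

**Lemma A.1.** *Let $\rho=\sum_j|w_j'-w_j|$. For a constant $C=C(J,d)$,*
$$\mathcal E(w')\ge\mathcal E(w)-\Big\langle\sum_j(w_j'-w_j),m\Big\rangle-C\min\{\sqrt\rho,\log(2+\rho)\}.$$
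*In particular, $\mathcal E$ is continuous.*

*Proof.* Use the offsets $c_j+\langle w_j'-w_j,m\rangle+t$. The resulting polyhedron contains $Q_t=\{z\in Q:\max_j\langle w_j'-w_j,z-m\rangle\le t\}$. By Chebyshev's inequality and (R2), $\gamma(Q_t)\ge(1-\rho^2/t^2)\gamma(Q)$. If $\rho\le1/2$, take $t=\sqrt\rho$. Otherwise take $t=1$. The set $Q_1$ contains the contraction of $Q_{2\rho}$ toward $m$ by the factor $1/(2\rho)$. Hence (R2) gives $\gamma(Q_1)\ge\frac34(2e\rho)^{-d}\gamma(Q)$. ∎

**Lemma A.2.** *$\mathcal E$ is a convex function of the Gram matrix.*

*Proof.* By continuity, it suffices to consider a positive definite Gram matrix $\Gamma$. Then $\Lambda(c)=\Pr(X\le c)$ with $X\sim N(0,\Gamma)$. On polynomials of degree at most two in $\partial_1,\dots,\partial_J$, define $[a,a']=aa'\Lambda(c)$. We first show that this form has at most $J$ negative squares.

Take a uniform point of the standard simplex of dimension $D=(J+1)n-1$. Sum its barycentric coordinates in $J+1$ blocks of size $n$. After centering and scaling, the block sums have density proportional to $\prod_{i=0}^J(1+y_i/\sqrt n)_+^{n-1}$ on $\{\sum_iy_i=0\}$. This density and its derivatives of order at most four converge to those of a nondegenerate Gaussian, pointwise and under a common exponential bound. Hence a fixed linear image has a distribution function $\Lambda_n$ which converges to $\Lambda$ with four derivatives.

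Up to a constant, $\Lambda_n(c)$ is the volume of the simplex cut by $J$ half-spaces. For generic $c$, this is a simple polytope with at most $D+1+J$ facets. Let $\ell$ be differentiation in the direction of its vector of offsets. Write $a=a_0+a_1+a_2$ by degree, and apply (R4) to $a_0\ell^2/D^2+a_1\ell/D+a_2$. By Euler's identity for the homogeneous polynomial $\mathrm{Vol}$, the form
$$a\mapsto\sum_{r=0}^4\frac{(D-r)!}{(D-4)!\,D^{4-r}}\,(a^2)_r\,\Lambda_n(c)$$
has at most $J$ negative squares. The coefficients tend to one, and the number of negative squares cannot increase in a limit. The claim follows for every $c$.

Next, $\nabla^2\log\Lambda=\Gamma^{-1}\{\mathrm{Cov}(X\mid X\le c)-\Gamma\}\Gamma^{-1}$ is negative definite. Indeed, conditioning multiplies each one-dimensional marginal by a bounded nonconstant log-concave factor, which strictly reduces its variance. So the form has signature $(1,J)$ on polynomials of degree at most one. It is therefore nonnegative on their orthogonal complement.

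Along $\Gamma+t\Gamma'$, we have $\partial_t\Lambda=a\Lambda$ with $a=\frac12\sum_{j,l}\Gamma'_{jl}\partial_j\partial_l$. Differentiating the maximum over $c$ twice gives
$$\frac{d^2\mathcal E}{dt^2}=\max_y\frac{[a_y,a_y]}{\Lambda},\qquad a_y=a+\partial_y-\frac{(a+\partial_y)\Lambda(c)}{\Lambda(c)}.$$
For one choice of $y$, the polynomial $a_y$ lies in that orthogonal complement. Hence the maximum is nonnegative. ∎

*Remark.* Suppose that each of the families $u$ and $v$ is closed under negation. Then $\mathcal E$ is even and convex in a scalar multiplying their cross inner products, so $\mathcal E(u,v)\ge\mathcal E(u)+\mathcal E(v)$. Choosing $u,v$ as in Section A.4 gives Royen's inequality.

Call $w$ *regular* if its vectors are nonzero and have distinct directions $\nu_j=w_j/|w_j|$. We record some standard calculus for regular $w$. Subscripts on $\Lambda$ denote derivatives in $c$.

Let $F_j$ be the $j$th facet, with barycenter $m_j$ and covariance $\Sigma_j$. Where it is positive, $\Lambda$ is $C^1$ in $(w,c)$, with $\Lambda_j=\gamma^+(F_j)/|w_j|$ and $\nabla_{w_j}\Lambda=-\Lambda_jm_j$. If every $F_j$ has positive measure, no three of the hyperplanes share a flat of codimension two. Then $\Lambda$ is $C^2$ in $c$ nearby, and $\Lambda_{jl}\ge0$ for $j\ne l$. Translating a facet gives
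$$\sum_l\Lambda_{jl}w_l=-\Lambda_jm_j.\tag{1}$$
For unit vectors $w_j=\nu_j$, this determines $\Lambda_{jj}$. Thus, for any vectors $y_j$,
$$\sum_{j,l}\Lambda_{jl}\langle y_j,y_l\rangle=-\sum_jc_j\Lambda_j|y_j|^2-\sum_{j<l}\Lambda_{jl}\Big\{|y_j-y_l|^2-\tfrac12|\nu_j-\nu_l|^2(|y_j|^2+|y_l|^2)\Big\}.\tag{2}$$

At an optimum $\Lambda_j=\Lambda$, so every facet has positive measure. The optimum is unique by (R1). Therefore $\mathcal E$ is $C^1$ near $w$, with $\nabla_{w_j}\mathcal E=-m_j$. At the optimum, put
$$\mathcal W(e)=\Lambda^{-1}\sum_{j,l}\Lambda_{jl}\langle e_j,e_l\rangle=\Big|\sum_je_j\Big|^2-\mathcal H(e).$$
The quadratic form $\mathcal H$ is nonnegative by log-concavity.

**Lemma A.3.** *Let $w$ be regular, with optimal polyhedron $Q$.*

*(a) For all $e$, we have $\mathcal E(w+e)\ge\mathcal E(w)-\sum_j\langle e_j,m_j\rangle+\frac12\mathcal W(e)$.*

*(b) The translate $Q-s\omega$ is optimal for vectors $w_j(s)=(1+sa_j+O(s^2))w_j$, where $a_j=\langle m_j-m,\omega\rangle$. Its facet barycenters are $m_j-s(I-\Sigma_j)\omega+O(s^2)$, and*
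$$\mathcal E(w(s))=\mathcal E(w)-\sum_j\langle w_j(s)-w_j,m_j\rangle+\frac{s^2}2\sum_ja_j\langle w_j,\omega\rangle+O(s^3).$$

*(c) If $e_j=|w_j|y_j$, with $|y_j|\le\eta$ and $|y_j-y_l|\le\eta|\nu_j-\nu_l|$, then $\mathcal H(e)\le C_d\,\eta^2(1+\sum_j|w_j|)^2$.*

*Proof.* (a) Let $\Gamma,\Gamma'$ be the Gram matrices of $w$ and $w+e$, and let $X'\sim N(0,\Gamma')$. At the fixed optimal $c$, the orthant probability for $(1-t)\Gamma+t\Gamma'$ is
$$\mathrm E\,\Lambda\Big(\frac{c-\sqrt tX'}{\sqrt{1-t}}\Big)=\Lambda+\frac t2\sum_{j,l}\Lambda_{jl}(\Gamma'-\Gamma)_{jl}+o(t),$$
where we used (1). This bounds the directional derivative of $\mathcal E$ from below. Apply Lemma A.2 and (1).

(b) Take $w_j(s)=\nu_j\gamma^+(F_j-s\omega)/\gamma(Q-s\omega)$. The first two expansions follow by differentiating the Gaussian density. The function $g(s)=\log\gamma(Q-s\omega)$ satisfies $g'(s)=-\sum_j\langle w_j(s),\omega\rangle$. Now expand the identity $\mathcal E(w(s))=g(s)-sg'(s)-\sum_j\langle w_j(s),m_j\rangle$.

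(c) Describe $Q$ by unit normals and offsets $c_j$, and put $S=\sum_j|w_j|$. The numbers $c_j-\langle\nu_j,m\rangle$ are nonnegative. By the divergence theorem, their sum with weights $|w_j|$ is at most $d$. Hence $\sum_j|w_j||c_j|\le d+S^2$. Taking $y_j\equiv1$ in (2) and using log-concavity gives $\sum_{j<l}\Lambda_{jl}|\nu_j-\nu_l|^2\le(d+2S^2)\Lambda$. Substitute these two bounds into (2). ∎

The next lemma limits the curvature in Ehrhard's inequality above the median. Let $L=\{z:\langle\nu_i,z\rangle\le b_i,\ i\le k\}$ have distinct unit normals and facets of positive measure. Define
$$h=\Phi^{-1}\gamma(L),\quad \beta=\nabla_bh,\quad \mathbf A=-\nabla_b^2h\succeq0,\quad p=\sum_i\beta_i\nu_i,\quad B=\sum_i\beta_i.$$
By (R3), $|p|<1<B$ unless $L$ is a half-space. Let $N$ have rows $\nu_i^\top$, let $A=N^\top\mathbf AN$, and let $\ell_i$ be the facet barycenters. Differentiating under translations gives
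$$(\mathbf AN\omega)_i=\beta_i\langle\ell_i-hp,\omega\rangle,\qquad A+hpp^\top=R(h)\,\mathrm E[zz^\top-I\mid z\notin L].\tag{3}$$
Finally, for $\varepsilon>0$ put
$$\Theta=\frac{\operatorname{tr}(A+hpp^\top)}{R(h)},\qquad x_\varepsilon=\beta^\top(\mathbf A+\varepsilon\operatorname{diag}\beta)^{-1}\beta.$$

**Lemma A.4.** *Suppose $h>0$. Then $B\le1+k/h^2$ and $A+hpp^\top\preceq R(h)(h^2+2.4)I$. If $\varepsilon(1+h)\le1$, then for an absolute constant $C$,*
$$\frac h{x_\varepsilon}\le\frac h{R(h)}\Big(1-\frac1{\Theta+4}\Big)-h^2+C\varepsilon(1+h).\tag{4}$$

*Proof.* Clearly $b_i\ge h$. As in Nazarov (2003), the outer normal prisms over the facets are disjoint, so $\sum_i\beta_iR(b_i)\le R(h)$. We also have $\beta_i\le e^{-h(b_i-h)}$ and $R(b_i)/R(h)\ge h/b_i$. Therefore
$$B-1\le\sum_i\beta_i(1-h/b_i)\le k/h^2.$$

Define $q$ by $2\Phi(-q)=\Phi(-h)$, so that $q^2\le h^2+2\log2$. Among events of a given probability, a two-sided tail maximizes a second moment. For unit $\omega$, this gives
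$$\mathrm E[\langle z,\omega\rangle^2-1\mid z\notin L]\le q/R(q)\le h^2+2.4.$$

The divergence theorem gives $\sum_i\beta_ib_i=R(h)\Theta$. By Cauchy–Schwarz and (R5),
$$B^2\le\sum_i\beta_iR(b_i)\cdot\sum_i\beta_i\{b_i+R(b_i)\}\le R(h)^2(\Theta+1).\tag{5}$$

Consider the matrix
$$\mathbf M=\mathbf A+h\beta\beta^\top+\varepsilon\operatorname{diag}\beta=-\nabla_b^2\gamma(L)/\phi(h)+\varepsilon\operatorname{diag}\beta.$$
It is positive definite with nonpositive off-diagonal entries, so its inverse is entrywise nonnegative. Put $\lambda=h+1/x_\varepsilon$ and $y=\lambda\mathbf M^{-1}\beta$. Then every $y_i>0$, and $\langle\beta,y\rangle=1$.

Along the offsets $b+ty$, the measure of facet $i$ is $\phi(b_i+ty_i)$ times a log-concave function of $t$. Its logarithmic derivative at zero is $-\lambda+\varepsilon y_i$. It is therefore at most $\phi(h)\beta_i\exp\{-(\lambda-\varepsilon y_i)t-y_i^2t^2/2\}$. These polyhedra exhaust the space as $t\to\infty$. Integrating the derivative of their measure gives
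$$R(h)\le\sum_i\beta_iR(t_i-\varepsilon),\qquad t_i=\lambda/y_i.$$

By (R5), $tR(t-\varepsilon)\le1-\chi(t)+C\varepsilon\sqrt{\chi(t)}$. The weights $\beta_iy_i$ sum to one, so Jensen's inequality gives
$$\lambda R(h)\le1-\eta+C\varepsilon\sqrt\eta,\qquad \eta=\sum_i\beta_iy_i\chi(t_i)\ge\chi(\lambda B).$$
Since $\lambda R(h)\ge1-\chi(h)$, we have $\sqrt\eta\le C/(1+h)$. Thus $\lambda R(h)\le1-\eta+C\varepsilon/(1+h)$. Combining this with (5) and (R5) gives $\eta\ge1/(\Theta+4)-C\varepsilon/(1+h)$. Substitute this bound and multiply by $h/R(h)\le1+h^2$ to obtain (4). ∎

For $v=(v_1,\dots,v_k)\ne0$, put $P=\sum_iv_i$ and $W=\sum_i|v_i|$. Let $\xi$ be a unit vector orthogonal to $\mathbb R^d$ in $\mathbb R^{d+1}$. For $|P|\le\sigma\le W$, define
$$P^\sigma=P+\sqrt{\sigma^2-|P|^2}\,\xi,\qquad \mathcal F(v,\sigma)=\sup_{c:\,\Lambda_v(c)>0}\Big\{\sigma\Phi^{-1}(\Lambda_v(c))-\sum_ic_i\Big\}.$$
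With $h=\Phi^{-1}(\Lambda_v(c))$, we have $c_i\ge|v_i|h$ and $\sum_ic_i\ge|P|h$. So the expression in braces is at most $\min\{(\sigma-|P|)h,(\sigma-W)h\}\le0$. Hence $\mathcal F(v,\cdot)$ is finite, convex and lower semicontinuous on this interval, and thus continuous.

For interior $\sigma$, the same bounds confine near-maximizers to a bounded set, locally uniformly in $v$. The supremum is then attained, and it is upper semicontinuous in $v$. For $u=(u_1,\dots,u_J)$, set
$$U(u,v)=\min_{|P|\le\sigma\le W}\{\mathcal E(u,P^\sigma)+\mathcal F(v,\sigma)\}.$$
It follows that $U$ is upper semicontinuous wherever $|P|<W$.

**Lemma A.5.** *Suppose that $u$ and $v$ are each regular and that $|P|<W$. Then the minimizing $\sigma$ is unique, interior and continuous in $(u,v)$, and $U$ is $C^1$ nearby. In the notation of Lemma A.4, the optimal polyhedron for $\mathcal F$ satisfies*
$$\sigma\beta_i=|v_i|,\qquad \nabla_{v_i}\mathcal F=-\ell_i,\qquad \partial_\sigma\mathcal F=h.$$

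*Proof.* For interior $\sigma$, stationarity gives $\sigma\beta_i=|v_i|$. The optimal polyhedron is therefore not a half-space, and it is unique by (R1). The envelope theorem gives the derivatives.

By (4) and (R5), $x_\varepsilon>h$ for small $\varepsilon$; this is trivial if $h\le0$. Moving the offsets by $\tau(\mathbf A+\varepsilon\operatorname{diag}\beta)^{-1}\beta$ shows, for $\sigma'=\sigma(1+\tau)$, that
$$\mathcal F(v,\sigma')\ge\mathcal F(v,\sigma)+\frac h{2\sigma}(\sigma'^2-\sigma^2)+\frac\sigma2(x_\varepsilon-h)\tau^2+o(\tau^2).$$
This holds at every interior $\sigma$, so $\mathcal F$ is strictly convex in $\sigma^2$. By Lemma A.2, $\mathcal E(u,P^\sigma)$ is convex in $\sigma^2$. Hence the minimizer is unique.

The derivative $h$ tends to $-\infty$ at the left endpoint and to $+\infty$ at the right endpoint. Otherwise a limiting polyhedron would satisfy $\sigma\beta_i=|v_i|$ with $\sigma=|P|$ or $\sigma=W$. This is impossible if $\sigma=0$, and it contradicts $|p|<1<B$ if $\sigma>0$. So the minimizer is interior. Continuity and differentiability follow from uniqueness. ∎

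## A.3 Merging the Facets

**Proposition A.6.** *For all $u$ and all $v\ne0$, we have $\mathcal E(u,v)\ge U(u,v)$.*

*Proof.* Suppose that the inequality fails for some $d,J,k$, which we now fix.

**Step 1: A worst counterexample.** Define
$$D_{\epsilon,\delta}(u,v)=\mathcal E(u,v)-U(u,v)+\epsilon W+\delta\sum_j|u_j|,\qquad \rho=\sum_i\Big|v_i-\frac{|v_i|}WP\Big|.$$
By Cauchy–Schwarz, $\rho^2\le W^2-|P|^2$. Since $U\le\mathcal E(u,P)$, Lemma A.1 gives
$$D_{0,0}\ge-C\min\{\sqrt\rho,\log(2+\rho)\}.\tag{6}$$

Let $\mu(\epsilon)=-\inf D_{\epsilon,0}$. As $\epsilon\downarrow0$, this quantity is nondecreasing, is eventually bounded below by a positive constant, and is $O(\log(1/\epsilon))$. We may therefore restrict $\epsilon$ to a sequence tending to zero along which $\mu(\epsilon/2)/\mu(\epsilon)\to1$.

Fix a small $\epsilon$ in this sequence, and let $\delta>0$ be small. By (6), minimizing sequences for $D_{\epsilon,\delta}$ are bounded and satisfy $\rho\ge c_0>0$, with $c_0$ independent of $\epsilon$ and $\delta$. By semicontinuity, a minimizer $(u,v)$ exists. As $\delta\to0$, the minimum tends to $-\mu(\epsilon)$, so
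$$\delta\sum_j|u_j|\to0,\qquad \frac{\epsilon W}2\le\mu(\epsilon/2)-\mu(\epsilon)+o(1),\qquad \mu(\epsilon)\le C\rho+o(1).\tag{7}$$
Delete zero vectors, and merge vectors with the same direction within each family. We may then assume that $u$ and $v$ are each regular.

**Step 2: First-order conditions.** Let $\sigma$ attain $U$. Three optimal polyhedra are involved.

- The one for $\mathcal E(u,v)$ has facet barycenters $x_j$ for $u_j$ and $x_i'$ for $v_i$.
- The one for $\mathcal F(v,\sigma)$ supplies $h,\beta,\mathbf A,\nu_i,\ell_i$, with $p=P/\sigma$ and $B=W/\sigma$.
- The one for $w=(w_0,u)$, where $w_0=P^\sigma=P+\varsigma\xi$, has facet barycenters $m_0,m_1,\dots$ in $\mathbb R^{d+1}$.

If some $u_j$ and $v_i$ have the same direction, we replace $\mathcal E(u,v)$ by the majorant obtained by adding these two vectors. It agrees with $\mathcal E$ at the minimizer and is $C^1$ there, and the two vectors share a facet.

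Let a bar denote projection onto $\mathbb R^d$. The first polyhedron has barycenter $m=-\sum_ju_j-P$, which is also the projected barycenter of the third. Stationarity in $\sigma$ gives $\langle m_0,\xi\rangle=h\varsigma/\sigma$. Taking the $\xi$-component of (1), we find for the third polyhedron that
$$m_0=(\bar m_0-hp)+hw_0/\sigma,\qquad \Lambda_{00}/\Lambda=-h/\sigma.\tag{8}$$
With $\hat u_j=u_j/|u_j|$, stationarity in $u$ and $v$ gives
$$x_j=\bar m_j+\delta\hat u_j,\qquad x_i'=\bar m_0+\ell_i-hp+\epsilon\nu_i.\tag{9}$$

**Step 3: Uniform bounds.** Log-concavity and (8) give $h\ge-\sigma$. The divergence theorem on the third polyhedron gives
$$h\varsigma^2/\sigma=1-\mathrm E\langle z,\xi\rangle^2\le1.$$
If $h\ge1$, Lemma A.4 now yields
$$c_0^2\le\rho^2\le\sigma^2(B^2-1)+\varsigma^2\le C(\sigma/h)^2+\sigma/h.$$
Hence $h\le C\sigma/\rho\le CW/\rho$. By (7), $\limsup_{\delta\to0}\epsilon(1+h_+)$ tends to zero along our sequence of $\epsilon$.

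Put $\varepsilon=\epsilon/0.99$ and $x=x_\varepsilon$. Fix $\epsilon$ so small that, for all small $\delta$ with $h>0$, inequality (4) applies and its last term is at most $0.001/d$. From now on, constants may depend on $\epsilon$ but not on $\delta$.

The quantities $W$, $\sigma$ and $|h|$ are bounded. Since $\beta_i\le\phi(b_i)/\phi(h)$, so is $B$, and therefore $\sigma=W/B\ge c_0/B$ is bounded away from zero. Moreover,
$$\beta_i|\ell_i|^2\le\phi(b_i)(b_i^2+d)/\phi(h)\le C.$$
With $G=\sum_i\beta_i\nu_i\nu_i^\top$, equation (3) then gives
$$\omega^\top A\omega\le C|\omega|\sqrt{\omega^\top G\omega}.\tag{10}$$
By (2), $\mathbf 1^\top\mathbf A\mathbf 1\le\sum_i\beta_ib_i-hB^2\le C$. Therefore $1/C\le x\le B/\varepsilon$.

Finally, $|p|$ is bounded away from one. Otherwise, by (R3), the second polyhedron would converge along a subsequence to a half-space. Each facet would then have either $b_i\to\infty$ or $\nu_i-p\to0$. This would give $B-|p|\to0$ and hence $\rho\to0$, a contradiction.

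**Step 4: The second variation.** Fix a unit vector $\omega\in\mathbb R^d$. Let $(u',v')$ be the vectors that Lemma A.3(b) assigns to the translate of the first polyhedron by $-s\omega$. For $j\ge0$, put $a_j=\langle\bar m_j-m,\omega\rangle$. Also put
$$\tilde{\mathbf A}=\mathbf A+\epsilon\operatorname{diag}\beta,\qquad \tilde A=A+\epsilon G.$$
By (3) and (9), up to terms of order $s^2$,
$$\begin{aligned}
u_j'&=(1+sa_j+s\delta\langle\hat u_j,\omega\rangle)u_j,\\
|v_i'|&=(1+sa_0)|v_i|+s\sigma(\tilde{\mathbf A}N\omega)_i,\\
P'&=(1+sa_0)P+s\sigma\tilde A\omega.
\end{aligned}$$
Write the minimizer for $U(u',v')$ as $\sigma'=\sigma(1+sa_0+\tau)$. By Lemma A.5, $\tau\to0$ as $s\to0$.

Let $r_1,r_2,r_3$ be the increments of $\mathcal E(u,v)$, $\mathcal F(v,\sigma)$ and $\mathcal E(u,P^\sigma)$, less their linear Taylor terms in $(u,v,\sigma)$. The penalties have no such remainder, because all directions are unchanged. The linear terms cancel by Step 2. Minimality therefore implies
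$$r_2+r_3-r_1\le0.\tag{11}$$
We estimate the three remainders up to $o(s^2+\tau^2)$. Write
$$E_0=\sum_{j\ge0}a_j\langle w_j,\omega\rangle,\qquad E_1=\delta\sum_{j\ge1}|u_j|\langle\hat u_j,\omega\rangle^2\ge0.$$

*The first remainder.* Lemma A.3(b) gives
$$r_1=\tfrac12s^2\big(E_0+E_1+\sigma\,\omega^\top\tilde A\omega\big).\tag{12}$$

*The second remainder.* Using the offsets $b+y$, with $y=O(|s|+|\tau|)$, gives
$$r_2/\sigma\ge\langle\tau\beta-s\tilde{\mathbf A}N\omega,y\rangle-\tfrac12y^\top\mathbf Ay.$$
Take $y=-sN\omega+\tau y^0$, where $y^0=(\mathbf A+\varepsilon\operatorname{diag}\beta)^{-1}\beta$. We have
$$\epsilon|s\tau y_i^0\langle\nu_i,\omega\rangle|\le\tfrac{0.99}2\epsilon s^2\langle\nu_i,\omega\rangle^2+\tfrac12\varepsilon\tau^2(y_i^0)^2.$$
It follows that
$$r_2/\sigma\ge-s\tau\langle p,\omega\rangle+\tfrac12s^2\omega^\top(\tilde A+0.01\epsilon G)\omega+\tfrac12x\tau^2.\tag{13}$$

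*The third remainder.* Let $w(s)$ be the curve of Lemma A.3(b) for the third polyhedron. Put $w'=((P')^{\sigma'},u')$ and $e=w'-w(s)$. Applying Lemma A.3(a) at $w(s)$, and then Lemma A.3(b), gives
$$\mathcal E(w')-\mathcal E(w)\ge-\sum_{j\ge0}\langle w_j'-w_j,m_j\rangle+\tfrac12s^2E_0+s\sum_{j\ge0}\langle e_j,(I-\Sigma_j)\omega\rangle+\tfrac12\mathcal W(e).\tag{14}$$
To first order, $e_j=s\delta\langle\hat u_j,\omega\rangle u_j$ for $j\ge1$, and $e_0=\tau w_0+e_\perp$. Here $e_\perp\perp w_0$, and $\bar e_\perp=\sigma q$ with $q=s\tilde A\omega-\tau p$. We treat the terms of (14) in turn.

First,
$$\sigma'-\sigma=\langle w_0'-w_0,w_0/\sigma\rangle+|e_\perp|^2/(2\sigma).$$
By (8), the first sum in (14) therefore equals the linear Taylor term plus $h|e_\perp|^2/(2\sigma)$.

Next, $\Sigma_jw_j=0$, so the terms with $j\ge1$ in the second sum contribute $s^2E_1$. On facet $0$, the functional $\langle e_\perp,z\rangle$ equals $\sigma\langle(I-pp^\top)^{-1}q,\bar z\rangle$ plus a constant. Let $\bar\Sigma$ be the covariance of $\bar z$ on that facet, and define
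$$\Delta=I-\bar\Sigma(I-pp^\top)^{-1}.$$
The term with $j=0$ then contributes $s\sigma\{\tau\langle p,\omega\rangle+\omega^\top\Delta q\}$. By (R2), $0\preceq\bar\Sigma\preceq I-pp^\top$.

Finally, split $e$ into $e'=(0,e_1,e_2,\dots)$ and $e''=(e_0,0,\dots)$. Put $\eta_\delta=\delta(1+\sum_j|u_j|)$, which tends to zero by (7). The direction of $w_0$ is bounded away from $\mathbb R^d$, so Lemma A.3(c) applies to $e'$ with $\eta=C|s|\delta$. Thus
$$\mathcal H(e')+\Big|\sum_{j\ge1}e_j\Big|^2\le C\eta_\delta^2s^2,\qquad \mathcal H(e'')+|e_0|^2=(2+h/\sigma)|e_0|^2\le C(s^2+\tau^2).$$
Cauchy–Schwarz for $\mathcal H$, together with (8), gives
$$\mathcal W(e)\ge-\frac h\sigma\big(\sigma^2\tau^2+|e_\perp|^2\big)-C\eta_\delta(s^2+\tau^2).$$
The terms in $|e_\perp|^2$ cancel, leaving
$$r_3\ge\tfrac12s^2E_0+s^2E_1+s\sigma\{\tau\langle p,\omega\rangle+\omega^\top\Delta q\}-\tfrac12\sigma h\tau^2-C\eta_\delta(s^2+\tau^2).\tag{15}$$

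Combining (12), (13) and (15), we obtain
$$r_2+r_3-r_1\ge\frac\sigma2\,\mathcal Q_\omega(s,\tau)-C\eta_\delta(s^2+\tau^2)+o(s^2+\tau^2),$$
where
$$\mathcal Q_\omega(s,\tau)=s^2\omega^\top(2\Delta\tilde A+0.01\epsilon G)\omega-2s\tau\,\omega^\top\Delta p+(x-h)\tau^2.$$
By (11), the smallest eigenvalue of $\mathcal Q_\omega$ is at most $C\eta_\delta$. Let $\delta\to0$ along a subsequence on which $h,x,p,A,G$ and $\bar\Sigma$ converge. For their limits, **no form $\mathcal Q_\omega$ is positive definite**.

**Step 5: The contradiction.** We work with these limits. Let $V$ be the range of $G$, and let $r$ be its dimension. Since $\operatorname{tr}G=B\ge1$, we have $r\ge1$. By Cauchy–Schwarz and (10), $V$ contains $p$ and the range of $A$. In particular, $\tilde A$ is positive definite on $V$.

We claim that
$$1-h/x\ge0.507/r.\tag{16}$$
This is clear if $h\le0$. If $0<h\le1/2$, then (4) and (R5) give $h/x\le0.401$. If $h>1/2$, Lemma A.4 gives $\Theta\le r(h^2+2.4)$. Then (4) and (R5) give
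$$1-\frac hx\ge\frac2{h^2+5}+\frac{h^2+0.6}{\Theta+4}-\frac{0.001}d\ge\frac1r\Big\{\frac2{h^2+5}+\frac{h^2+0.6}{h^2+6.4}-0.001\Big\}.$$
The expression in braces increases with $h$ and exceeds $0.507$ at $h=1/2$. This proves (16).

Before passing to the limit, we had $\tilde{\mathbf A}\succeq0.99(\mathbf A+\varepsilon\operatorname{diag}\beta)$. Hence $2\langle p,\omega\rangle-\omega^\top\tilde A\omega\le x/0.99$ for all $\omega$. Taking the inverse on $V$ and using (16),
$$p^\top\tilde A^{-1}p\le x/0.99<2r(x-h).\tag{17}$$

Let $\Delta_V$ be the compression of $\Delta$ to $V$. The matrix $I-pp^\top$ preserves $V$, and $0\preceq\bar\Sigma\preceq I-pp^\top$. So the eigenvalues of $\Delta_V$ lie in $[0,1]$.

If $\Delta_V$ is singular, choose a unit $\omega\in V$ with $\Delta_V^\top\omega=0$. Then $\mathcal Q_\omega$ is positive definite, a contradiction.

Otherwise, since $x-h>0$, the failure of positive definiteness implies
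$$2\omega^\top\Delta_V\tilde A\omega\le\frac{(\omega^\top\Delta_Vp)^2}{x-h}\qquad\text{for all }\omega\in V.$$
Let $\Delta_V^\top\omega$ run through an $\tilde A$-orthonormal basis of $V$, and sum. We obtain
$$2r\le2\operatorname{tr}\Delta_V^{-1}\le\frac{p^\top\tilde A^{-1}p}{x-h},$$
which contradicts (17). ∎

## A.4 The Least Favorable Test (Theorem 3.1)

Taking linear preimages, we may assume that $Z$ is standard Gaussian in $\mathbb R^d$. Put $h=\Phi^{-1}\gamma(L)$. Closed convex sets are decreasing limits of polyhedra, their boundaries are null, and the unit normals in $\mathbb R^{d+1}$ form a compact set. It therefore suffices to treat polyhedra.

If $\gamma(K)=0$, there is nothing to prove. If $\gamma(K)>0$ and $\gamma(K\cap L)=0$, separate the two sets by a hyperplane and shrink the half-space containing $L$.

Otherwise, describe $K$ and $L$ by unit normals and offsets $c$ and $b$. The function $\log\gamma(K\cap L)$ is concave and nondecreasing in the offsets, so it has a nonnegative supergradient $(\lambda,\lambda')$. Multiply the normals by these weights to obtain $u$ and $v$. Then
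$$\mathcal E(u,v)=\log\gamma(K\cap L)-\langle\lambda,c\rangle-\langle\lambda',b\rangle.$$
If $v=0$, this gives $\gamma(K\cap L)\ge\gamma(K)$, and any $\zeta$ works. If $v\ne0$, Proposition A.6 provides $\sigma$ such that
$$\begin{aligned}
\mathcal E(u,v)&\ge\mathcal E(u,P^\sigma)+\mathcal F(v,\sigma)\\
&\ge\big\{\log\gamma((K\times\mathbb R)\cap H)-\langle\lambda,c\rangle-\sigma h\big\}+\big\{\sigma h-\langle\lambda',b\rangle\big\},
\end{aligned}$$
where $H=\{z\in\mathbb R^{d+1}:\langle P^\sigma,z\rangle\le\sigma h\}$. Thus $\gamma(K\cap L)\ge\gamma((K\times\mathbb R)\cap H)$. If $\sigma>0$, take $\zeta=\langle P^\sigma,z\rangle/\sigma$. If $\sigma=0$, then $H$ is the whole space and any $\zeta$ works. ∎

## A.5 The Sharp Correlation Inequality (Theorem 3.2)

The case $\pi=1$ is trivial. By Theorem 3.1, it suffices to consider the event $\{\zeta\le h\}$ with $h=\Phi^{-1}(\pi)$. If $h\le0$, symmetry gives
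$$\Pr(Z\notin K,\ \zeta\le h)\le\Pr(Z\notin K,\ \zeta\le0)=\tfrac12\Pr(Z\notin K).$$
If $h\ge0$, symmetry gives
$$\Pr(Z\in K,\ \zeta\le h)=\tfrac12\Pr(Z\in K)+\tfrac12\Pr(Z\in K,\ |\zeta|\le h).$$
A symmetric convex set and a symmetric slab are nonnegatively correlated (Šidák, 1967). The right side is therefore at least $\Phi(h)\Pr(Z\in K)$. ∎

## A.6 Conditionally Valid Inference (Theorem 4.1 and Corollary 4.2)

Weak convergence to a nondegenerate Gaussian law is uniform over convex Borel sets (Ranga Rao, 1962). Apply this to $L_n$ and $K_n\cap L_n$, and use Theorem 3.2 for each $n$. This proves Theorem 4.1.

For the corollary, let $f$ and $t$ be the probability limits of $\hat f$ and $\hat t$. When $S_{\rm pre}\le M$, Assumption 2 and the triangle inequality show that $\hat C_\alpha$ covers whenever $\psi(Z_n)\le\hat f$. Take
$$K_n=\{z:\psi(z)\le f\},\qquad L_n=\{z:\|\sqrt n\,\theta_{\rm pre}+z_{\rm pre}\|<\sqrt nM+t\}.$$
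In fixed dimension, the Gaussian measure of an $\eta$-neighborhood of the boundary of a convex set tends to zero with $\eta$, uniformly in the set. Replacing $(\hat f,\hat t)$ by $(f,t)$ therefore changes these events with vanishing probability. Since $L_n\supseteq\{\|z_{\rm pre}\|<t\}$, the limiting probability of passing is at least $1/2$, and Theorem 4.1 applies.

Now let $M>0$ be fixed, let $1<p<\infty$, and replace $\hat t$ by zero. If $\lim S_{\rm pre}<M$, the test passes with probability tending to one. Otherwise the norm is continuously differentiable near the limit of $\theta_{\rm pre}$. Then $\sqrt n(\hat S_{\rm pre}-S_{\rm pre})$ has a centered nondegenerate normal limit, so
$$\Pr(\hat S_{\rm pre}<M)\ge\Pr(\hat S_{\rm pre}<S_{\rm pre})\to\tfrac12.$$
Theorem 4.1 applies in both cases. ∎
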